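# Riccati mixtures for convex chasing with untrusted advice: the optimal trade-off in Euclidean space

Claude

*Autonomous unpublished manuscript*

## Abstract

An online decision maker who consults a pre-trained policy wants to pay at most $1+\varepsilon$ times the cost of that policy, while remaining competitive if the policy fails. For chasing convex functions in Euclidean $\mathbb R^d$, $d\ge2$, the best known competitive ratio under this constraint was exponential in $1/\varepsilon$. We prove that the optimal ratio is $\Theta\big((d+\ln(1/\varepsilon))/\varepsilon\big)$, and that it equals $(2+o(1))\ln(1/\varepsilon)/\varepsilon$ in each fixed dimension. For chasing convex bodies it is $\Theta(d/\varepsilon)$. The algorithm is a closed-form mixture of the advice and a baseline, with weights given by the Riccati map of a linear-quadratic control problem. The inverse of the same map yields the lower bounds, which also hold for randomized algorithms.

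## 1. Introduction

In convex function chasing, a learner starts at $x_0=0$ in Euclidean $\mathbb R^d$. In round $t$ it sees a convex function $f_t:\mathbb R^d\to[0,\infty)$ and then chooses $x_t$. After $T$ rounds, with $T$ unknown in advance, it has paid
$$
\operatorname{Cost}(x)=\underbrace{\sum_{t=1}^T\|x_t-x_{t-1}\|}_{\operatorname{Move}(x)}+\underbrace{\sum_{t=1}^T f_t(x_t)}_{\operatorname{Hit}(x)} .
$$
In convex body chasing, $f_t$ is instead zero on a non-empty closed convex set and infinite elsewhere. We write $\mathrm{OPT}$ for the least cost in hindsight.

Suppose that a pre-trained policy recommends a point $a_t$, with $f_t(a_t)<\infty$, before each decision, and put $a_0=0$. An algorithm is *$(1+\varepsilon)$-consistent* and *$R$-robust* if, for all requests and all advice,
$$
\operatorname{Cost}(x)\le(1+\varepsilon)\operatorname{Cost}(a)
\qquad\text{and}\qquad
\operatorname{Cost}(x)\le R\cdot\mathrm{OPT}.
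$$
Let $R_{\rm fun}(d,\varepsilon)$ and $R_{\rm body}(d,\varepsilon)$ be the infima of the achievable $R$ for functions and for bodies. This problem was introduced by Christianson, Handina and Wierman (2022). Its central question is:

*How much worst-case performance must be given up to stay within a factor $1+\varepsilon$ of the advice?*

To our knowledge, the best upper bound for small $\varepsilon$ was $d\,2^{O(1/\varepsilon)}$, and it was not known whether polynomial dependence on $1/\varepsilon$ is possible even in the plane.

Our approach has a parallel in transfer learning. Yang, Kratsios, Krach, Grasselli and Lucchi (2023) design an algorithm for combining pre-trained regressors by solving a control problem, with quadratic penalties on the increments and on the distance to the pre-trained parameters. Its value function is quadratic. Without the second penalty, the coefficient evolves by a Riccati map whose scalar form is
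$$
\operatorname{Ric}_\beta(p)=\beta-\frac{\beta^2}{\beta+p}=\frac{\beta p}{\beta+p}. \tag{1}
$$
Although chasing costs are not quadratic, we show that the same map describes an optimal mixture of two policies once the penalty coefficients are tied to the observed costs.

### 1.1 Contributions

Theorem 1 gives a dimension-free guarantee for a mixture of the advice with any baseline. Theorem 2 gives two lower bounds for arbitrary algorithms. Theorem 3 combines them: uniformly in $d\ge2$ and $0<\varepsilon\le1$,
$$
R_{\rm body}(d,\varepsilon)=\Theta\Big(\frac d\varepsilon\Big),
\qquad
R_{\rm fun}(d,\varepsilon)=\Theta\Big(\frac{d+\ln(1/\varepsilon)}{\varepsilon}\Big).
$$
For fixed $d$, the leading constant in $R_{\rm fun}$ is exactly $2$. There is no diameter assumption and no additive term.

### Outline of Paper

Section 2 defines the algorithm and Section 3 states the guarantees. Appendix A records the control-theoretic identities behind them. All remaining proofs are in Appendix B.

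### 1.2 Related Work

Convex body chasing is due to Friedman and Linial (1993). Ratios linear in $d$ were obtained by Argue, Gupta, Guruganesh and Tang (2020) and by Sellke (2020). Christianson (2026) proved a matching lower bound.

The study of consistency and robustness goes back to Lykouris and Vassilvitskii (2018). Antoniadis et al. (2020) treat metric problems by switching between algorithms, building on Fiat, Rabani and Ravid (1994) and Blum and Burch (2000).

Two papers are closest to ours. Christianson, Handina and Wierman (2022) show that deterministic switching cannot be robust with consistency below $3$. They propose instead to play on the segment between the advice and a baseline, an idea that we keep. Christianson, Shen and Wierman (2023) reach consistency $1+\varepsilon$ for all metrical task systems, and prove that an exponential loss is necessary in that generality. With a linearly competitive baseline, the guarantees for Euclidean function chasing compare as follows.

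| Source | Consistency | Robustness |
|---|---|---|
| Christianson, Handina and Wierman (2022) | $\sqrt2+\varepsilon$ | $O(d/\varepsilon^2)$ |
| Christianson, Shen and Wierman (2023) | $1+\varepsilon$ | $d\,2^{O(1/\varepsilon)}$ |
| Theorem 3 (optimal) | $1+\varepsilon$ | $\Theta((d+\ln(1/\varepsilon))/\varepsilon)$ |

Both papers also give polynomial bounds that depend on a diameter. Rutten et al. (2022) prove an exponential trade-off for non-convex polyhedral costs. For convex costs on the line, they give a polynomial upper bound and a lower bound of order $1/\varepsilon$. Li, Yang and Ren (2022) study advice under squared movement costs, and Zhang et al. (2026) aggregate two experts on a bounded domain.

From Yang et al. (2023), who build on Casgrain and Kratsios (2021), we take the idea of writing the mixture as the solution of a quadratic problem. Their stability analysis also uses a difference identity for the Riccati map, and a similar scalar identity drives both of our bounds. They do not consider competitive analysis, and none of their theorems is needed here.

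### Notation

We write $\xi_+=\max\{\xi,0\}$. A prime marks the value of a quantity after a step, and $\Delta$ denotes its increment. The optimal deterministic competitive ratio for chasing bodies in Euclidean $\mathbb R^d$ without advice is $\mathrm{CR}_d$.

## 2. Algorithm

Let $b_t$ be the decisions of a baseline algorithm, with $b_0=0$ and $f_t(b_t)<\infty$. Given advice $a$ and baseline $b$ at distance $r>0$, and a parameter $y>0$, consider
$$
\min_z\ \frac{\|z-a\|^2}{r}+\frac{\|z-b\|^2}{y}. \tag{2}
$$
The minimizer is $z=(ya+rb)/(r+y)$, at distance $\operatorname{Ric}_y(r)$ from the baseline. The optimal value is $r^2/(r+y)$, which also equals $\|z-a\|$. Thus the quadratic value function measures the actual cost of returning to the advice. Algorithm 1 chooses $y$ by feedback from the accumulated costs.

> **Algorithm 1: Riccati Mixture**
>
> **Require:** $K\ge7$ and $\Lambda\ge1$. Set $A_0=B_0=0$ and $\chi_0=1$.
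>
> **For** $t=1,2,\dots$
>
> 1. *Update the costs.*
>    $A_t=A_{t-1}+\|a_t-a_{t-1}\|+f_t(a_t)$ and
>    $B_t=B_{t-1}+\|b_t-b_{t-1}\|+\Lambda f_t(b_t)$.
> 2. *Update the penalties.* $r_t=\|a_t-b_t\|$ and $y_t=\frac12(KB_t-A_t+r_t)_+$.
> 3. *Mix.* Set $\theta_t=r_t/(r_t+y_t)$ if $y_t>0$, and $\theta_t=1$ otherwise. Let $z_t=(1-\theta_t)a_t+\theta_tb_t$.
> 4. *Update the gate.* Set $\chi_t=1$ if $B_t\le A_t$, set $\chi_t=0$ if $B_t>2A_t$, and otherwise keep $\chi_t=\chi_{t-1}$.
> 5. **Play** $x_t=z_t$ if $\chi_t=1$, and $x_t=a_t$ if $\chi_t=0$.

**Remark 1.** Beyond running the two policies, a round takes two evaluations of $f_t$ and $O(d)$ arithmetic operations. The gate is the familiar doubling rule. It is cheap here because it reopens only from states in which the mixture is very close to the advice.

## 3. Main Guarantees

### 3.1 Guarantees for Algorithm 1

**Theorem 1 (Dimension-Free Mixture Guarantee).** *In any real Hilbert space, for all requests, advice and baselines, Algorithm 1 satisfies*
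$$
\operatorname{Cost}(x)\le\Big(1+\frac{52}{K}+\frac{2\ln K}{\Lambda K}\Big)\operatorname{Cost}(a),
$$
$$
\operatorname{Cost}(x)\le(K+7)\big(\operatorname{Move}(b)+\Lambda\operatorname{Hit}(b)\big).
$$
*For body chasing, the term $2\ln K/(\Lambda K)$ can be omitted.*

Taking $\Lambda=1$, any competitive algorithm can therefore be made $(1+\varepsilon)$-consistent at the price of a factor $(2+o(1))\ln(1/\varepsilon)/\varepsilon$ in its ratio. This includes algorithms designed for special classes of functions.

### 3.2 Lower Bounds

**Theorem 2 (The Price of Consistency).** *Let $d\ge2$ and $0<\varepsilon\le10^{-4}$. Then*
$$
\text{(i)}\quad R_{\rm fun}(d,\varepsilon)\ge\frac{2\ln(1/\varepsilon)-27}{\varepsilon},
\qquad
\text{(ii)}\quad R_{\rm fun}(d,\varepsilon)\ge R_{\rm body}(d,\varepsilon)\ge\frac{\mathrm{CR}_{d-1}}{10^5\,\varepsilon}.
$$
*These bounds also hold for randomized algorithms whose guarantees are in expectation against an oblivious adversary.*

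### 3.3 The Optimal Trade-off

The proofs of Theorems 1 and 2 are self-contained. To combine them we use two known results.

**Fact 1 (Sellke, 2020).** *We have $\mathrm{CR}_d\le d$. For function chasing in $\mathbb R^d$, there is a deterministic online algorithm $b$ with $\operatorname{Move}(b)\le d\cdot\mathrm{OPT}$ and $\operatorname{Hit}(b)\le\mathrm{OPT}$.*

Sellke proves the two separate bounds for the functional Steiner point in continuous time. To pass to discrete time, present $f_t$ for one unit of time and play a point of least $f_t$ visited during that unit. Neither part of the cost increases.

**Fact 2 (Christianson, 2026).** *There is an absolute constant $c>0$ such that $\mathrm{CR}_d\ge cd$ for all $d$.*

**Theorem 3 (Optimal Consistency–Robustness Trade-off).** *For all $d\ge2$ and $0<\varepsilon\le1$, with absolute implied constants,*
$$
R_{\rm body}(d,\varepsilon)=\Theta\Big(\frac d\varepsilon\Big),
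\qquad
R_{\rm fun}(d,\varepsilon)=\Theta\Big(\frac{d+\ln(1/\varepsilon)}{\varepsilon}\Big).
$$
*Moreover, for each fixed $d\ge2$,*
$$
\lim_{\varepsilon\to0}\frac{\varepsilon\,R_{\rm fun}(d,\varepsilon)}{\ln(1/\varepsilon)}=2 .
$$
*Algorithm 1 with Sellke's baseline attains all three upper bounds.*

### 3.4 Discussion: The Logarithm

Suppose the advice is at distance one from the baseline, and the learner lags behind the advice by $\theta$, where $\varepsilon\ll\theta\ll1$. If the advice now follows a nearly radial spiral, consistency drags the learner out to distance about $1/\theta$. The adversary then calls it back, for a total cost of about $2/\theta$.

An $R$-robust learner must therefore keep $\theta\gtrsim2/(Rh)$ while the baseline has paid only $h$. But lagging exposes it to a fraction $\theta$ of the baseline's hitting cost. Integrating over $h$ gives $\varepsilon\gtrsim(2/R)\ln(1/\varepsilon)$. Appendix B.2 makes this argument rigorous.

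## 4. Conclusion

In Euclidean space, staying within a factor $1+\varepsilon$ of untrusted advice has a price that is nearly linear in $1/\varepsilon$. A mixture obtained from a quadratic control problem achieves the optimal order jointly in $d$ and $\varepsilon$. For functions in fixed dimension, it also achieves the optimal leading constant.

## 5. Limitations and Future Work

The analysis uses the inner product, and we do not determine the trade-off for other norms. Apart from the leading constant $2$, the numerical constants have not been optimized. The leading constant for bodies remains open.

## Appendix A. Control-Theoretic Identities

**Lemma 1 (Riccati Identities).** *For $p,p'\ge0$ and $\beta,\beta'>0$,*
$$
\operatorname{Ric}_{\beta'}(p')-\operatorname{Ric}_\beta(p)=\frac{\beta\beta'\,\Delta p+pp'\,\Delta\beta}{(\beta+p)(\beta'+p')}. \tag{3}
$$
*For vectors $b,b'$ and scalars $0<S<S'$,*
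$$
\frac{\|b\|^2}{S}+\frac{\|b'-b\|^2}{\Delta S}-\frac{\|b'\|^2}{S'}=\frac{SS'}{\Delta S}\Big\|\frac bS-\frac{b'}{S'}\Big\|^2. \tag{4}
$$

*Proof.* For (3), use a common denominator. For (4), compare the coefficients of $\|b\|^2$, $\|b'\|^2$ and $\langle b,b'\rangle$. ∎

Identity (4) is one step of dynamic programming with its exact remainder. With $p=1/S$ and $\beta=1/\Delta S$, it gives
$$
\min_b\big\{p\|b\|^2+\beta\|b'-b\|^2\big\}=\operatorname{Ric}_\beta(p)\|b'\|^2 .
$$
In Lemma 4, the remainder pays for the movement of the mixture.

We also use the law of cosines. For unit vectors $e,e'$ and $s,s'\ge0$,
$$
\|s'e'-se\|^2=(s'-s)^2+ss'\|e'-e\|^2. \tag{5}
$$

## Appendix B. Proofs and Technical Results

### B.1 Analysis of Algorithm 1

For a state $(a,b,A,B)$, put
$$
r=\|a-b\|,\qquad Y=\tfrac12(KB-A+r),\qquad y=Y_+ .
$$
Define $\theta$ and $z$ as in Algorithm 1, and let $\sigma=1-\theta$. Finally, put
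$$
s=\|z-b\|=\sigma r,\qquad V=\|z-a\|=\theta r,\qquad \Phi=KB+s-2y .
$$
We have $s=\operatorname{Ric}_y(r)$ if $y>0$, and $s=0$ otherwise. In particular, $s\le y$.

**Lemma 2 (The Potential).** *We have $\Phi\le KB$ and $\Phi\le A-V$, with equality in the latter when $Y\ge0$. If $B>0$ and $r\le A+B$, then*
$$
\theta\le\frac{2(A+B)}{KB}. \tag{6}
$$

*Proof.* The first bound follows from $s\le y$. If $Y\ge0$, then $\Phi=A-r+s=A-V$. If $Y<0$, then $V=r$ and $\Phi=KB<A-r$.

Inequality (6) is trivial if $KB\le A$. Otherwise $\theta=2r/(3r+KB-A)$. This is increasing in $r$, so it is at most $2(A+B)/(2A+(K+3)B)$. ∎

**Lemma 3 (Advice Step).** *Let the state change from $(a,b,A,B)$ to $(a',b,A+\ell+h,B)$, where $\ell=\|a'-a\|$ and $h\ge0$. Then*
$$
\|z'-z\|+\sigma'h\le\Delta\Phi .
$$

*Proof.* Translate so that $b=0$, and put $g=(\ell-\Delta r)/2$. Since $|\Delta r|\le\ell$, both $g$ and $g+\Delta r$ are non-negative. Also $Y'=Y-g-h/2$.

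If $y'=0$, then $z'=0$ and $\sigma'=0$. The claim reads $s\le2y-s$, which holds.

Suppose $y'>0$. Then $y>0$ and $\Delta\Phi=\Delta s+2g+h$. With $G=g+\theta'h/2$, we must show that $\|z'-z\|\le\Delta s+2G$. Expanding $\|\sigma'a'-\sigma a\|^2$ gives
$$
\|z'-z\|^2=(\Delta s)^2+\sigma\sigma'\big(\ell^2-(\Delta r)^2\big)=(\Delta s)^2+4g\,\sigma\sigma'(g+\Delta r).
$$
By (3), $\Delta s=\sigma\sigma'\Delta r-\theta\theta'(g+h/2)$. Since $\theta\le1$ and $\sigma\sigma'+\theta\theta'\le1$,
$$
G+\Delta s\ \ge\ (1-\theta\theta')g+\sigma\sigma'\Delta r\ \ge\ \sigma\sigma'(g+\Delta r)\ \ge\ 0 .
$$
As $G\ge g\ge0$, we obtain $\Delta s+2G\ge0$ and
$$
(\Delta s+2G)^2=(\Delta s)^2+4G(G+\Delta s)\ge\|z'-z\|^2. \qquad∎
$$

**Lemma 4 (Baseline Step).** *Let the state change from $(a,b,A,B)$ to $(a,b',A,B')$, where $\Delta B\ge\ell=\|b'-b\|$. Then*
$$
\|z'-z\|\le\Delta\Phi+\frac{4\,\Delta B}{K-3}.
$$

*Proof.* We may assume $\Delta B>0$, so that $Y'>Y$. If $Y<0<Y'$, split the step at a point where $Y=0$ on the segment from $(b,B)$ to $(b',B')$. Both pieces satisfy the hypothesis, and their conclusions add up by the triangle inequality. Two cases remain.

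If $Y'\le0$, then $z=b$, $z'=b'$ and $\Delta\Phi=K\Delta B\ge\ell$.

If $Y\ge0$, then $\Delta\Phi=V-V'$. Translate so that $a=0$ and put $S=r+y$. Then
$$
\Delta S=\tfrac12(3\Delta r+K\Delta B)\ge\tfrac12(K-3)\Delta B>0,
$$
so it suffices to prove
$$
\|z'-z\|\le V-V'+2\ell^2/\Delta S. \tag{7}
$$
If $S=0$, then $z=b=0$ and $\|z'\|=V'=\ell^2/\Delta S$, so (7) holds.

Otherwise put $v=b/S$ and $v'=b'/S'$. Then $\theta=\|v\|$, $z=rv$ and $V=\|b\|^2/S$, and likewise after the step. Comparing the coefficients of $v$ and $v'$ shows that
$$
z'-z=\frac{\Delta r}{\Delta S}(b'-b)+\frac{SS'}{\Delta S}(\theta-\theta')(v'-v).
$$
Since $|\Delta r|\le\ell$ and $|\theta-\theta'|\le\|v'-v\|$,
$$
\|z'-z\|\le\frac{\ell^2}{\Delta S}+\frac{SS'}{\Delta S}\|v'-v\|^2 .
$$
By (4), the last term equals $V+\ell^2/\Delta S-V'$. This proves (7). ∎

**Proof of Theorem 1.** Both policies start at the origin, so $r_t\le A_t+B_t$. We have $z_0=0$ and $\Phi_0=0$.

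*Step 1: The mixture.* In round $t$, apply Lemma 4 and then Lemma 3 with $h=f_t(a_t)$. Convexity gives $f_t(z_t)\le\sigma_tf_t(a_t)+\theta_tf_t(b_t)$. Hence
$$
\|z_t-z_{t-1}\|+f_t(z_t)\le\Delta\Phi_t+E_t,
\qquad
E_t=\theta_tf_t(b_t)+\frac{4\,\Delta B_t}{K-3}.
$$

*Step 2: The gate.* By the triangle inequality, the cost of Algorithm 1 in round $t$ is at most
$$
\chi_t(\Delta\Phi_t+E_t)+(1-\chi_t)\Delta A_t+|\Delta\chi_t|V_{t-1}.
$$
With $\Psi_t=\chi_t\Phi_t+(1-\chi_t)A_t$, this equals
$$
\Delta\Psi_t+\chi_tE_t+\Delta\chi_t\,(A_{t-1}-\Phi_{t-1})+|\Delta\chi_t|V_{t-1}.
$$
When $\Delta\chi_t=-1$, the last two terms have non-positive sum by Lemma 2.

Call $t$ an *opening* if $\Delta\chi_t=1$. At an opening, $B_{t-1}>A_{t-1}$, and so $Y_{t-1}>0$. By Lemma 2, the last two terms then sum to
$$
2V_{t-1}=2\theta_{t-1}r_{t-1}\le2\cdot\frac4K\cdot2B_{t-1}\le\frac{16B_t}{K}.
$$
Between two openings $t<t'$ there is a round $u$ with $B_u>2A_u\ge2A_t\ge2B_t$. Thus $B_{t'}\ge2B_t$. Each opening also has $B_t\le\min\{A_T,B_T\}$. All openings together therefore contribute at most $32\min\{A_T,B_T\}/K$.

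Finally, $\Psi_T\le\min\{A_T,KB_T\}$. This follows from Lemma 2 if $\chi_T=1$, and from $B_T>A_T$ if $\chi_T=0$. Summing over rounds,
$$
\operatorname{Cost}(x)\le\min\{A_T,KB_T\}+\frac{32}{K}\min\{A_T,B_T\}+\sum_{t=1}^T\chi_tE_t. \tag{8}
$$

*Step 3: Robustness.* Since $K\ge7$ and $\Lambda\ge1$, we have $E_t\le2\Delta B_t$. Thus (8) is at most $(K+32/7+2)B_T\le(K+7)B_T$.

*Step 4: Consistency.* If $\chi_t=1$, then $[B_{t-1},B_t]\subset[0,2A_T]$. By (6),
$$
\sum_t\chi_t\theta_t\Delta B_t\le\int_0^{2A_T}\Big(\min\Big\{1,\frac{2A_T}{K\xi}\Big\}+\frac2K\Big)d\xi=\frac{2\ln K+6}{K}A_T .
$$
Using $f_t(b_t)\le\Delta B_t/\Lambda$ and $8/(K-3)\le14/K$, we get
$$
\sum_t\chi_tE_t\le\Big(\frac{2\ln K+6}{\Lambda K}+\frac{14}{K}\Big)A_T .
$$
Substituting into (8) proves the first bound, since $32+6+14=52$. For bodies, $f_t(b_t)=0$, so the logarithmic term does not arise. ∎

### B.2 Lower Bounds

We begin with three reductions.

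First, it suffices to treat deterministic algorithms. Replacing the decisions of a randomized algorithm by their expectations gives a deterministic online algorithm. By Jensen's inequality, its cost is at most the original expected cost.

Second, an algorithm for functions can also serve a non-negative $1$-Lipschitz convex function $f$ restricted to a closed convex set $F$. Feed it $f+3\operatorname{dist}(\cdot,F)$, and play the projection of its answer onto $F$. The penalty pays for the trip to the projection and back, and for the change in $f$. Paths that respect the sets keep their cost, so consistency and robustness are preserved. In particular, $R_{\rm fun}\ge R_{\rm body}$ for every $\varepsilon$.

Third, suppose a $(1+\varepsilon)$-consistent algorithm is at $x$ having paid $C$, while the advice is at $a$ having paid $A$. The next request could be $\{a\}$. Therefore
$$
C+\|x-a\|\le(1+\varepsilon)A. \tag{9}
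$$

**Lemma 5 (The Spiral).** *Let $d\ge2$ and $0<\varepsilon\le10^{-4}$, and fix a deterministic $(1+\varepsilon)$-consistent algorithm. After some rounds, let it be at $x$ having paid $C$, and let the advice be at $a$ having paid $A$. Suppose that $x$ lies on a segment $[b,a]$ of length $r>0$, and that*
$$
A\le r,\qquad C+\|x-a\|\ge A,\qquad u:=\frac{\|x-a\|}{\|x-b\|}\le1 .
$$
*Then the instance can be continued by compact convex sets containing $b$ so that the algorithm's total cost is at least*
$$
\frac{2r}{(\sqrt u+61\sqrt\varepsilon)^2}+A-r .
$$

*Proof.* Take $b$ as the origin, and measure lengths and costs in units of $r$.

*Step 1: The requests.* Put
$$
w=(\sqrt u+60\sqrt\varepsilon)^2,\qquad q=\tfrac14\sqrt{\varepsilon/w}\le\tfrac1{240},\qquad q_j=q\,2^{-j/2}.
$$
Let $N$ be the largest integer with $2^{N/2}\le q/\varepsilon$. Since $\sqrt w\le1.6$, we have $N\ge1$. Maximality gives $2^{-N}<32\varepsilon w$.

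Choose unit vectors $e_0=a,e_1,\dots,e_N$ in a plane with
$$
\langle e_j,e_{j-1}\rangle=1-q_j-q_j^2,\qquad\text{equivalently}\qquad\|2e_j-e_{j-1}\|=1+2q_j .
$$
In round $j$ of the continuation, request the segment $[0,2^je_j]$ and advise its endpoint $2^je_j$. After round $N$, request $\{0\}$.

After round $j\le N$, the advice has paid $A+2^j-1+2\bar Q_j\le2^{j+1}$, where
$$
\bar Q_j=\sum_{i=1}^jq_i2^{i-1}\le2q\,2^{j/2}.
$$

*Step 2: Coordinates for the algorithm.* After round $j$, let the algorithm be at $s_je_j$ having paid $C_j$. Here $C_0=C$ and $s_0=1/(1+u)$. Define
$$
P_j=\tfrac12(C_j-A+1+s_j),\qquad Q_j=\tfrac12(C_j-A+1-s_j).
$$
Both sequences are non-decreasing, $P_j-Q_j=s_j\ge0$, and $Q_0\ge0$ by hypothesis. By (5),
$$
4\,\Delta P_j\,\Delta Q_j=s_js_{j-1}\|e_j-e_{j-1}\|^2. \tag{10}
$$
Inequality (9) and the choice of $N$ give
$$
Q_j\le\bar Q_j+\varepsilon2^j\le3q\,2^{j/2}\qquad(0\le j\le N). \tag{11}
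$$
The final cost is $C_N+s_N=2P_N+A-1$. We must therefore show that $P_N\ge(\sqrt u+61\sqrt\varepsilon)^{-2}$. This is immediate if $wP_N\ge1$, so assume $wP_N<1$.

*Step 3: The inverse Riccati map.* Let $m(p)=p/(1-wp)$ on $[0,1/w)$. This is the inverse of $\operatorname{Ric}_{1/w}$, and
$$
m(p')-m(p)=\frac{p'-p}{(1-wp)(1-wp')}. \tag{12}
$$
Put $\tilde P_j=m(P_j)$, $\tilde Q_j=m(Q_j)$ and $\tilde s_j=\tilde P_j-\tilde Q_j\ge0$. By (12), passing to these quantities divides both sides of (10) by the same four factors. So (10) holds for them too, and (5) yields
$$
\|\tilde s_je_j-\tilde s_{j-1}e_{j-1}\|=\Delta\tilde P_j+\Delta\tilde Q_j=\Delta\tilde s_j+2\Delta\tilde Q_j. \tag{13}
$$

Define $\delta_j=\tilde s_j-2^j$ and $\eta_j=\tilde Q_j-\bar Q_j$. Then $\eta_0\ge0$. By (11), $wQ_j\le3wq^2/\varepsilon=3/16$. Using $wq^2=\varepsilon/16$ again,
$$
\eta_j=Q_j-\bar Q_j+\frac{wQ_j^2}{1-wQ_j}\le\varepsilon2^j+\frac{16}{13}\cdot9wq^22^j\le2\varepsilon\,2^j. \tag{14}
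$$
Since $P_0\ge s_0$ and $Q_0\ge0$, identity (12) gives $1/\tilde s_0\le1/s_0-w=1+u-w$. Hence
$$
\delta_0=\tilde s_0-1\ge1-1/\tilde s_0\ge w-u\ge60\sqrt{\varepsilon w}. \tag{15}
$$

*Step 4: The transformed path stays ahead of the advice.* The norm in (13) is at least the inner product of the same vector with the unit vector $(2e_j-e_{j-1})/(1+2q_j)$. Thus
$$
\Delta\tilde s_j+2\Delta\tilde Q_j\ge\frac{(1+q_j+q_j^2)\tilde s_j-(1-2q_j-2q_j^2)\tilde s_{j-1}}{1+2q_j}.
$$
Rearranging gives $\tilde s_j\ge\mu_j\tilde s_{j-1}-\nu_j\Delta\tilde Q_j$, where
$$
\mu_j=\frac{4+2q_j}{1-q_j}\ge4,\qquad \nu_j=\frac{2(1+2q_j)}{q_j(1-q_j)}\in\Big[\frac2{q_j},\frac3{q_j}\Big].
$$
Since $\mu_j-\nu_jq_j=2$, we also have $2^j=\mu_j2^{j-1}-\nu_j\Delta\bar Q_j$. Subtracting,
$$
\delta_j\ge\mu_j\delta_{j-1}-\nu_j\Delta\eta_j .
$$
Put $k_j=\nu_j/(\mu_1\cdots\mu_j)$ for $1\le j\le N$, and $k_{N+1}=0$. These numbers decrease, because $k_{j+1}/k_j\le3\sqrt2/8$. They also satisfy $k_j\le3\cdot2^{-3j/2}/q$. Iterating and summing by parts,
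$$
\frac{\delta_N}{\mu_1\cdots\mu_N}\ge\delta_0-\sum_{j=1}^Nk_j\Delta\eta_j=\delta_0+k_1\eta_0-\sum_{j=1}^N(k_j-k_{j+1})\eta_j .
$$
By (14), the last sum is at most
$$
\sum_{j=1}^N2\varepsilon\,2^jk_j\le\frac{6\varepsilon}{q}\sum_{j\ge1}2^{-j/2}\le\frac{15\varepsilon}{q}=60\sqrt{\varepsilon w}.
$$
With (15), this shows that $\delta_N\ge0$. Hence $\tilde P_N\ge\tilde s_N\ge2^N$, and
$$
\frac1{P_N}=w+\frac1{\tilde P_N}\le w(1+32\varepsilon)\le(\sqrt w+\sqrt\varepsilon)^2 .
$$
The last step uses $16\sqrt{\varepsilon w}\le1$. Since $\sqrt w+\sqrt\varepsilon=\sqrt u+61\sqrt\varepsilon$, the lemma follows. ∎

**Proof of Theorem 2(i).** Fix a $(1+\varepsilon)$-consistent, $R$-robust algorithm, so that $R\ge1$. Let $a$ be a unit vector. Repeatedly request $R^{-1}\|\cdot-a\|$ restricted to $[0,a]$, and advise $a$. The advice pays $1$ in total.

Let $\rho_n=\|x_n-a\|$. The algorithm's movement through round $n$ is at least $1-\rho_n$. Applying (9) for every $n$ therefore gives
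$$
\frac1R\sum_{n\ge1}\rho_n\le\varepsilon. \tag{16}
$$

Suppose $\rho_n\le1/2$. Lemma 5 applies after round $n$ with $b=0$, $A=r=1$ and $u_n=\rho_n/(1-\rho_n)$. Staying at the origin costs $n/R$ on the continued instance. Robustness thus forces
$$
n\ge2(\sqrt{u_n}+61\sqrt\varepsilon)^{-2}.
$$
Put $v_1=1/(61^2\varepsilon)>1$, and define the non-increasing functions
$$
\psi(v)=\min\big\{1,\,(v^{-1/2}-v_1^{-1/2})_+^2\big\},\qquad\varphi=\frac{\psi}{1+\psi}.
$$
The preceding inequality gives $u_n\ge\psi(n/2)$, that is, $\rho_n\ge\varphi(n/2)$. This also holds when $\rho_n>1/2$, because $\varphi\le1/2$.

On $[1,v_1]$ we have $\varphi\ge\psi-\psi^2\ge v^{-1}-2(vv_1)^{-1/2}-v^{-2}$. By (16),
$$
\varepsilon R\ge\sum_{n\ge1}\varphi(n/2)\ge2\int_1^{v_1}\varphi(v)\,dv\ge2(\ln v_1-5)\ge2\ln(1/\varepsilon)-27. \qquad∎
$$

**Proof of Theorem 2(ii).** Fix a $(1+\varepsilon)$-consistent, $R$-robust algorithm for bodies. Let $a$ be a unit vector, let $H=a^\perp\cong\mathbb R^{d-1}$, and put $\tau=17/\mathrm{CR}_{d-1}$.

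Call a sequence of compact convex sets $F_1,\dots,F_n\subset H$ *cheap* if its offline optimum is at most $\tau$. Prefixes of cheap sequences are cheap. Given such a sequence, request $\operatorname{conv}(F_t\cup\{a\})$ in round $t$, and advise $a$. Let $C_t$ be the algorithm's cost so far, and let $\rho_t=\|x_t-a\|$.

*Step 1: Some cheap sequence ends with $\rho_n<9\varepsilon$.* Suppose not. Along any cheap sequence, put
$$
U_t=\tfrac12(\rho_t+C_t-1),\qquad D_t=\tfrac12(\rho_t-C_t+1),\qquad e_t=(x_t-a)/\rho_t .
$$
The sequence $U_t$ is non-decreasing from $0$, and is at most $\varepsilon/2$ by (9). The sequence $D_t=\rho_t-U_t$ is non-increasing, with $8\varepsilon\le D_t\le\rho_t$. By (5),
$$
\|\Delta e_t\|^2=\frac{4\,\Delta U_t\,(D_{t-1}-D_t)}{\rho_t\rho_{t-1}}\le4\,\Delta U_t\Big(\frac1{D_t}-\frac1{D_{t-1}}\Big).
$$
The Cauchy–Schwarz inequality gives
$$
\sum_t\|\Delta e_t\|\le2\sqrt{\frac\varepsilon2\cdot\frac1{8\varepsilon}}=\frac12 .
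$$
Since $e_0=-a$, it follows that $\gamma_t:=\langle e_t,-a\rangle\ge7/8$.

The ray from $a$ through $x_t$ meets $H$ at $p_t=a+e_t/\gamma_t$. This point belongs to $F_t$, and $p_0=0$. Moreover,
$$
\|\Delta p_t\|\le\Big(\frac87+\frac{64}{49}\Big)\|\Delta e_t\|\le4\|\Delta e_t\|.
$$
So $p_t$ is an online algorithm in $H$ that pays at most $2$ on every cheap sequence. By first intersecting the requests with the closed ball of radius $\tau$, we obtain the same guarantee for all sequences of closed convex sets with optimum at most $\tau$.

For $k\in\mathbb Z$, let $Z_k$ be this algorithm rescaled by $2^k$. It pays at most $2^{k+1}$ as long as the optimum is at most $2^k\tau$. Now define an algorithm for arbitrary requests in $H$. Stay at the origin while the current optimum is zero. Afterwards follow $Z_k$, simulated from the first request, where $k$ is least such that the current optimum is at most $2^k\tau$.

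Routing each change of $k$ through the origin, phase $k$ costs at most $2^{k+2}$. If $k^*$ is the last index, the total is at most $2^{k^*+3}<16\,\mathrm{OPT}/\tau$. Since $16/\tau<\mathrm{CR}_{d-1}$, this is a contradiction.

*Step 2: Applying the spiral.* Take a cheap sequence with $\rho_n<9\varepsilon$. Let $b\in H$ be the endpoint of an optimal path for $F_1,\dots,F_n$, so that $r=\|a-b\|\ge1$. Request $[b,a]$ and advise $a$. Let the algorithm respond with $x$, having paid $C$ in total, and put $\rho=\|x-a\|$.

The triangle inequality gives $C\ge(1-\rho_n)+(\rho-\rho_n)$. Combined with (9), this yields $\rho\le\rho_n+\varepsilon/2<10\varepsilon$. Hence $u=\rho/(r-\rho)\le16\varepsilon$. We also have $A=1\le r$ and $C+\rho\ge1$.

Lemma 5 therefore forces a total cost of at least
$$
\frac{2r}{65^2\varepsilon}-r\ge\frac1{65^2\varepsilon}.
$$
Following the optimal path to $b$ and then staying there serves the whole instance at cost at most $\tau$. Thus $R\ge\mathrm{CR}_{d-1}/(17\cdot65^2\varepsilon)\ge\mathrm{CR}_{d-1}/(10^5\varepsilon)$. ∎

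### B.3 Proof of Theorem 3

*Upper bounds.* Use the baselines of Fact 1. For bodies, take $K=52/\varepsilon$ and $\Lambda=1$. Theorem 1 gives $R_{\rm body}(d,\varepsilon)\le59d/\varepsilon$.

For functions, fix $\alpha\in(0,1/2]$ and take
$$
K=\frac{52}{\alpha\varepsilon},\qquad\Lambda=\max\Big\{1,\frac{2\ln K}{(1-\alpha)\varepsilon K}\Big\}.
$$
By Theorem 1, Algorithm 1 is $(1+\varepsilon)$-consistent, and
$$
R_{\rm fun}(d,\varepsilon)\le(K+7)(d+\Lambda)\le\frac{1+7/K}{\varepsilon}\Big(\frac{52(d+1)}{\alpha}+\frac{2}{1-\alpha}\ln\frac{52}{\alpha\varepsilon}\Big).
$$
The choice $\alpha=1/2$ gives the uniform upper bound. For fixed $d$, letting $\varepsilon\to0$ and then $\alpha\to0$ gives
$$
\limsup_{\varepsilon\to0}\frac{\varepsilon R_{\rm fun}(d,\varepsilon)}{\ln(1/\varepsilon)}\le2 .
$$

*Lower bounds.* For $\varepsilon\le10^{-4}$, Theorem 2(ii) and Fact 2 give $R_{\rm fun}\ge R_{\rm body}=\Omega(d/\varepsilon)$. For larger $\varepsilon$, the same conclusion follows from $R_{\rm body}\ge\mathrm{CR}_d$, since a robust algorithm is competitive when given any feasible advice.

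If $\ln(1/\varepsilon)\ge27$, Theorem 2(i) also gives $R_{\rm fun}\ge\ln(1/\varepsilon)/\varepsilon$. Otherwise the logarithmic term is absorbed by $d/\varepsilon$. This proves the uniform lower bounds. Finally, Theorem 2(i) shows that the limit inferior of $\varepsilon R_{\rm fun}(d,\varepsilon)/\ln(1/\varepsilon)$ is at least $2$. ∎
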